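# Tours of bounded width and multiple objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the traveling salesperson problem with a fixed number of objectives whose distance matrices may come from different solvable classes. We assume that, under a common node numbering, each matrix satisfies two of Demidenko's inequalities whenever the two middle nodes are at least $g$ apart. Symmetry is not required. The case $g=2$ covers every mixture of Monge, Supnick, Kalmanson, Demidenko and four-point Van der Veen matrices. We prove that each nondominated point is attained by a tour of width $O(g)$. For fixed $g$, this yields all nondominated points in pseudo-polynomial time. In contrast, one Kalmanson matrix together with one general Van der Veen matrix gives a strongly *NP*-hard problem.

**Keywords** Pyramidal tour · Demidenko matrix · Van der Veen matrix · Multiple objectives · TSP

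## 1 Introduction

Let $1,\dots,n$, with $n\ge3$, be the nodes of a complete directed graph, and let the integer $d[i,j]$ be the length of arc $(i,j)$. A *tour* $\varphi$ is a cycle through all nodes, and $\varphi(i)$ is the successor of node $i$. The traveling salesperson problem (TSP) asks for a tour minimizing $d(\varphi)=\sum_i d[i,\varphi(i)]$. In the multiobjective TSP there are $p$ matrices $d_1,\dots,d_p$, and we look for the nondominated vectors $(d_1(\varphi),\dots,d_p(\varphi))$.

For several classes of matrices, a shortest tour can be found among the pyramidal tours; see Gilmore et al. (1985) and Burkard et al. (1998). Enomoto et al. (1998) and Oda (2001) solve further asymmetric cases with larger families of tours. Deineko et al. (2014) classify the four-point conditions for the symmetric TSP, and Çela et al. (2020) solve the path version on symmetric Demidenko matrices. These studies concern a single objective.

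The closest work is that of Özpeynirci and Köksalan (2010). Their Theorem 1 states that if all $p$ matrices lie in the *same* class admitting a tour improvement proof of pyramidal solvability, then every tour can be replaced by a pyramidal tour that is no longer in any objective. They deduce a pseudo-polynomial algorithm for one nondominated point, and a method for all of them when $p=2$. They show that the theorem fails when a Demidenko matrix is combined with a Van der Veen matrix. They leave open the complexity of finding all nondominated points, as well as their generation for $p\ge3$. We know of no later result for matrices from different classes.

In this paper, we replace the same-class assumption by a condition, indexed by an integer $g$, that different classes share. We replace pyramidal tours by tours of bounded width. For fixed $p$ and $g$, we obtain all nondominated points in pseudo-polynomial time. With $g=2$, this applies to any mixture of Monge, Supnick, Kalmanson, symmetric or asymmetric Demidenko, and four-point Van der Veen matrices.

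The result appears to be new even for one objective. For example, two of the four asymmetric Demidenko conditions already make the TSP polynomially solvable. We also prove that, unless $P=NP$, general Van der Veen matrices cannot be added to the mixture, and the running time cannot be made polynomial in the input and output sizes.

Section 2 defines the matrices and tours and develops their properties. Section 3 contains the main theorem and the algorithm. Section 4 gives the hardness results, Sect. 5 treats bottleneck objectives, and Sect. 6 concludes.

## 2 Pyramidal tours and tours of bounded width

A tour is *pyramidal* if it goes from 1 to $n$ through increasing nodes and returns through decreasing nodes.

An *interval tree* is obtained by splitting $[1,n]$ into two intervals of consecutive nodes, and splitting these recursively until single nodes remain. A tour has *width at most $w$* if there is an interval tree such that at most $w$ arcs of the tour leave each of its intervals. Equivalently, the tour induces at most $w$ paths on each interval other than the root. A pyramidal tour has width 1, as we see by always splitting off the largest node.

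For nodes $i<j<k<l$, we call $k-j$ the *separation* and consider the inequalities

$$d[i,j]+d[l,k]\le d[i,k]+d[l,j],\tag{1}$$

$$d[j,i]+d[k,l]\le d[k,i]+d[j,l].\tag{2}$$

For $g\ge1$, let $\mathbf D_g$ be the class of matrices satisfying (1) and (2) whenever the separation is at least $g$. These classes are convex cones, and $\mathbf D_1\subseteq\mathbf D_2\subseteq\cdots$.

We recall the classical classes (Gilmore et al. 1985; Van der Veen 1994; Burkard et al. 1998).

- A *Monge* matrix satisfies $d[a,b]+d[a',b']\le d[a,b']+d[a',b]$ for $a<a'$ and $b<b'$.
- An asymmetric *Demidenko* matrix satisfies four families of inequalities, two of which are (1) and (2) at separation 1.
- A symmetric *Demidenko* matrix satisfies $d[i,j]+d[k,l]\le d[i,k]+d[j,l]$ for all $i<j<k<l$. It is a *Kalmanson* matrix if also $d[i,l]+d[j,k]\le d[i,k]+d[j,l]$ for all such nodes, and a *Supnick* matrix if the reverse of this last inequality always holds.
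- A *Van der Veen* matrix is symmetric and satisfies
$$d[i,j]+d[k,l]\le d[i,l]+d[j,k]\tag{3}$$
at separation 1. We call it a *four-point Van der Veen* matrix if (3) holds for all $i<j<k<l$.

A symmetric matrix with $\max\{d[i,j],d[j,k]\}\le d[i,k]$ for $i<j<k$ is called *anti-Robinson*. Such a matrix is a Demidenko matrix. Adding a constant to all entries preserves each of these classes, so we allow negative entries in constructions. We write $\mathbf 1(\cdot)$ for the indicator of a condition.

**Lemma 1** *(a) If (1) and (2) hold at separations $s$ and $t$, then they hold at separation $s+t$.*

*(b) Monge, Supnick, Kalmanson and Demidenko matrices belong to $\mathbf D_1$.*

*(c) Four-point Van der Veen matrices belong to $\mathbf D_2$.*

*Proof* For (a), put $m=j+s$ and add the inequalities for $(i,j,m,l)$ and $(i,m,k,l)$. Part (b) follows from the definitions and (a). For (c), choose $m$ with $j<m<k$. Inequality (3) gives
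$$d[i,j]+d[m,k]\le d[i,k]+d[j,m]\quad\text{and}\quad d[j,m]+d[k,l]\le d[j,l]+d[m,k].$$
For a symmetric matrix, their sum is both (1) and (2). □

Fix $g$ for the rest of this section. An arc $(i,j)$ is *forward* if $i<j$ and *backward* otherwise. Its *span* is $|i-j|$.

Two arcs of a tour are *in conflict* if they have opposite directions and their sets of ends are $\{i,k\}$ and $\{j,l\}$, where $i<j<k<l$ and $k-j\ge g$. Two conflicts $\{e,f\}$ and $\{e',f'\}$ *alternate* if the four arcs are distinct and can be named so that the tour traverses them in the cyclic order $e,e',f,f'$. A tour is *reduced* if no two of its conflicts alternate. The reverse of a reduced tour is reduced.

**Lemma 2** *For every tour $\varphi$ there is a reduced tour $\rho$ such that $d(\rho)\le d(\varphi)$ for all $d\in\mathbf D_g$.*

*Proof* Exchanging the heads of two arcs in conflict replaces $(i,k),(l,j)$ by $(i,j),(l,k)$, or replaces $(k,i),(j,l)$ by $(k,l),(j,i)$. By (1) and (2), this does not increase the length for any $d\in\mathbf D_g$. It decreases the total span by $2(k-j)$.

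Suppose that two conflicts alternate. Deleting their four arcs leaves paths $P_1,P_2,P_3,P_4$, in this cyclic order. Exchanging heads in both conflicts joins these paths in the order $P_1,P_4,P_3,P_2$, which is again a tour. (This is the familiar double-bridge move.) The total span is a positive integer, so repeating the step leads to a reduced tour. □

We now show that reduced tours have small width. The *cuts* are the integers $1,\dots,n-1$. An arc with ends $a<b$ *passes* cut $c$ if $a\le c<b$. In Lemmas 3–6, $\Gamma=\{\alpha,\dots,\beta\}$ is a fixed set of consecutive cuts. An arc is *long* if it passes every cut of $\Gamma$, and *short* otherwise.

**Lemma 3** *Let $R$ be a set of forward arcs and $S$ a set of backward arcs of a tour, with no conflict between $R$ and $S$.*

*(a) Suppose some cut of $\Gamma$ is passed by no arc of $R$, and some cut of $\Gamma$ is passed by no arc of $S$. Then some cut of $\Gamma$ is passed by at most $g$ arcs of $R$ and at most $g$ arcs of $S$.*

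*(b) Suppose all arcs of $R\cup S$ are short. Then some cut of $\Gamma$ is passed by at most $g$ arcs of $R$ or by at most $g$ arcs of $S$.*

*Proof* Define the *core* of an arc with ends $a<b$ as the open real interval $(a,b-g+1)$, which may be empty. Since there is no conflict, a core from $R$ and a core from $S$ are disjoint or nested.

An arc passes every cut in its core. If it passes a cut $c$ outside its core, then $a=c$ or $c<b<c+g$. Arcs of the same direction have distinct left ends and distinct right ends, so this happens for at most $g$ arcs of each direction. Also, if a family of cores does not cover the real segment $[\alpha,\beta]$, then the least uncovered point is an integer. It therefore suffices to find a point of the segment lying in no core in (a), and a point missed by one of the two families in (b).

(a) Suppose the cores cover $[\alpha,\beta]$, and take a minimal subcover. None of its members contains another, so its cores from $R$ are disjoint from its cores from $S$. The segment is connected, so one of the two families covers it alone. This contradicts the hypothesis.

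(b) Suppose each family covers $[\alpha,\beta]$. Among the cores meeting this segment, take one that is maximal under inclusion. Its arc is short, so the core has an endpoint in $[\alpha,\beta]$. A core of the other family contains this endpoint, and hence strictly contains the chosen core. This is a contradiction. □

For a set $X$ of arcs, let $N_X^+(c)$ and $N_X^-(c)$ be the numbers of short forward and short backward arcs of $X$ that pass $c$. Put
$$m^+(X)=\min_{c\in\Gamma}N_X^+(c),\qquad m^-(X)=\min_{c\in\Gamma}N_X^-(c).$$
We identify tours and paths with their arc sets. A path may have no arcs.

**Lemma 4** *Let $P$ and $Q$ be arc-disjoint subpaths of a tour with no conflict between them. Then*
$$m^\pm(P\cup Q)\le m^\pm(P)+m^\pm(Q)+2g+1\tag{4}$$
*for either choice of sign, and*
$$\min\{m^+(P),m^-(Q)\}\le g.\tag{5}$$

*Proof* Inequality (5) is Lemma 3(b).

For (4), let $c_1$ minimize $N_P^+$ and let $c_2$ minimize $N_Q^-$ on $\Gamma$. Apply Lemma 3(a) to the short forward arcs of $P$ not passing $c_1$ and the short backward arcs of $Q$ not passing $c_2$. We obtain $c\in\Gamma$ with
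$$N_P^+(c)\le m^+(P)+g,\qquad N_Q^-(c)\le m^-(Q)+g.$$

Suppose $Q$ runs from $s$ to $t$. At any cut $x$, the number of its forward arcs minus the number of its backward arcs is $\mathbf 1(s\le x)-\mathbf 1(t\le x)$. The long arcs contribute a constant on $\Gamma$, so $N_Q^+-N_Q^-$ varies by at most 1 on $\Gamma$. If $c_3$ minimizes $N_Q^+$, then
$$N_Q^+(c)-N_Q^+(c_3)\le N_Q^-(c)-N_Q^-(c_3)+1\le g+1.$$
This proves (4) for the plus sign. Interchanging the two directions proves it for the minus sign. □

**Lemma 5** *Every reduced tour $\rho$ satisfies $\min\{m^+(\rho),m^-(\rho)\}\le7g+4$.*

*Proof* Suppose both numbers exceed $7g+4$. Among the short arcs passing some cut of $\Gamma$, choose an arc $e$ of maximum span. Let its ends be $a<b$. By reversing the tour, we may assume that $e$ is backward.

Since $e$ is short, $a-1\in\Gamma$ or $b\in\Gamma$.

- If $a-1\in\Gamma$, a short forward arc $(i,k)$ passing $a-1$ has $i<a\le k<b$, by the choice of $e$. It is in conflict with $e$ unless $k<a+g$.
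- If $b\in\Gamma$, a short forward arc $(i,k)$ passing $b$ has $a<i\le b<k$. It is in conflict with $e$ unless $i>b-g$.

In either case, some cut $c_0\in\Gamma$ is passed by at most $g$ short forward arcs that are not in conflict with $e$.

Let $f_1,\dots,f_r$ be all the arcs in conflict with $e$, and write the tour as
$$e,\ P_0,\ f_1,\ P_1,\ \dots,\ f_r,\ P_r.$$
The cut $c_0$ shows that $m^+(P_s)\le g$ for every $s$. Let $A_s$ be the path $P_0,f_1,\dots,f_s,P_s$. For $s<r$, let $Z_s$ be the path from the head of $f_{s+1}$ to the tail of $e$.

There is no conflict between $A_s$ and $Z_s$, since it would alternate with $\{e,f_{s+1}\}$. As $P_{s+1}\subseteq Z_s$, we can apply (4) to $A_s$ and $P_{s+1}$. Adding 1 for the arc $f_{s+1}$ gives
$$m^+(A_{s+1})\le m^+(A_s)+3g+2.$$

We have $m^+(A_0)\le g$ and $m^+(A_r)=m^+(\rho)>7g+4$. Let $s$ be the first index with $m^+(A_s)>g$. Then $m^+(A_s)\le4g+2$, and so $s<r$. By (4),
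$$7g+4<m^+(\rho)\le m^+(A_s)+m^+(Z_s)+2g+2,$$
which implies $m^+(Z_s)>g$.

Applying (5) in both orders now gives $m^-(Z_s)\le g$ and $m^-(A_s)\le g$. By (4), with 1 added for $e$, we obtain $m^-(\rho)\le4g+2$. This is a contradiction. □

**Lemma 6** *Every reduced tour $\rho$ satisfies $|m^+(\rho)-m^-(\rho)|\le2g+2$.*

*Proof* By reversing the tour, we may assume that $r=m^+(\rho)-m^-(\rho)$ is positive. Every cut is passed equally often in the two directions, so the long backward arcs outnumber the long forward arcs by $r$.

The arcs passing $\alpha$ alternate in direction along the tour. Hence there are long backward arcs $e_1,\dots,e_r$ for each of which the next arc passing $\alpha$ is short. Let $P_s$ be the subpath that begins with $e_s$ and ends with this next arc. These paths are arc-disjoint. Number them so that the heads $q_s$ of the arcs $e_s$ satisfy $\alpha\ge q_1>\dots>q_r$.

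Let $s<t$. After $e_t$, the path $P_t$ goes from $q_t<q_s$ to a node larger than $\alpha$. It avoids $q_s$, because it does not contain $e_s$. It therefore has a forward arc $(i,k)$ with $i<q_s<k$. Either $k\le\alpha$, or this arc is the short last arc of $P_t$. In both cases $k\le\beta$, whereas the tail of $e_s$ exceeds $\beta$. Thus $(i,k)$ is in conflict with $e_s$ unless $q_s<k<q_s+g$. For fixed $s$, different values of $t$ give different heads $k$, so there are at most $g-1$ exceptions.

Join $s$ and $t$ by an edge if there is a conflict between $P_s$ and $P_t$. This graph has at least $\binom r2-r(g-1)$ edges. Place its vertices on a circle in tour order. Two crossing edges would give alternating conflicts, so the graph is outerplanar and has fewer than $2r$ edges. It follows that $r\le2g+2$. □

## 3 The multiobjective TSP

The *point* of a tour $\varphi$ is $(d_1(\varphi),\dots,d_p(\varphi))$. It is *nondominated* if no different point of a tour is at most as large in every coordinate. We denote the set of nondominated points by $Y_{\rm ND}$.

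**Theorem 1** *Let $d_1,\dots,d_p\in\mathbf D_g$. For every tour $\varphi$ there is a tour $\rho$ of width at most $16g+12$ with $d_q(\rho)\le d_q(\varphi)$ for all $q$. If all matrices are symmetric, the bound $16g+12$ can be replaced by $2g+2$.*

*Proof* Take the reduced tour $\rho$ of Lemma 2. Let $\Gamma$ be any set of consecutive cuts, and let $c$ be a cut of $\Gamma$ passed by the fewest arcs of $\rho$. Since $N_\rho^+-N_\rho^-$ is constant on $\Gamma$, the cut $c$ minimizes both functions. By Lemmas 5 and 6, the number of short arcs passing $c$ is
$$m^+(\rho)+m^-(\rho)\le2(7g+4)+2g+2=16g+10.\tag{6}$$

Build an interval tree by splitting each interval at one of its inner cuts that is passed by the fewest arcs of $\rho$. Let $J=[i,j]$ be an interval of this tree.

If $i>1$, the cut $i-1$ was chosen at an ancestor of $J$. It is therefore passed by the fewest arcs among the cuts of $\Gamma=\{i-1,\dots,j-1\}$. An arc joining $J$ to a node smaller than $i$ passes this cut, and it is short unless it is incident with $j$. By (6), there are at most $16g+12$ arcs joining $J$ to smaller nodes.

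If $j<n$, the same argument with $\Gamma=\{i,\dots,j\}$ gives at most $16g+12$ arcs joining $J$ to larger nodes. Exactly half of the arcs between $J$ and its complement leave $J$. This proves the first claim.

For symmetric matrices, we use the standard two-arc exchange in place of Lemma 2 (see Çela et al. 2020, Lemma 3.2, for $g=1$). Suppose two arcs of the *same* direction have ends $\{i,k\}$ and $\{j,l\}$, where $i<j<k<l$ and $k-j\ge g$. Replace them by $\{i,j\}$ and $\{k,l\}$, and reverse one of the paths between them. This gives a tour of smaller total span that is no longer in any objective.

When no such pair remains, the cores of the forward arcs are pairwise disjoint or nested. The cores of the short forward arcs then cannot cover $[\alpha,\beta]$, since a single one would have to do so. As in Lemma 3, we get $m^+(\rho)\le g$, and likewise $m^-(\rho)\le g$. Thus $2g$ replaces the bound in (6), and the rest of the proof is unchanged. □

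**Corollary 1** *If each matrix is a Monge, Supnick, Kalmanson, Demidenko or four-point Van der Veen matrix, then every nondominated point is attained by a tour of width at most 44. Width 6 suffices if all matrices are symmetric.*

*Proof* Apply Lemma 1 and Theorem 1 with $g=2$. □

The next example shows that it would not be enough to allow a bounded number of peaks (nodes larger than both their neighbors on the tour), or a bounded number of arcs at each cut.

*Example 1* Let $m\ge2$, $n=3m-1$ and
$$\varphi=(1,\,n-1,\,2,\,n-3,\,\dots,\,m-1,\,m+2,\,m,\,m+1,\,m+3,\,\dots,\,n).$$
This tour has $m$ peaks and passes cut $m$ with $2m$ arcs. We construct a symmetric Demidenko matrix $d_1$ and a four-point Van der Veen matrix $d_2$ for which only $\varphi$ and its reverse minimize $d_1+d_2$. Their point is then nondominated and is attained by no other tour.

For $a<b$, the matrix
$$K_{ab}[i,j]=-\mathbf 1\big(i,j\in(a,b)\big)-\mathbf 1\big(i,j\in[a,b]\big)$$
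is anti-Robinson. Counting degrees shows that a tour has length $-2(b-a-1)+\gamma-\eta$ in this matrix. Here $\gamma$ counts its edges from $(a,b)$ to nodes outside $[a,b]$, and $\eta$ indicates whether it uses $\{a,b\}$.

Let the symmetric matrix $V_v$ have entry $-1$ on $\{v-1,v+1\}$, entry 1 on the pairs $\{i,j\}$ with $i<v-1$ and $j>v+1$, and entry 0 elsewhere. Its positive part satisfies (3). The negative entry can occur on the right of (3) only as $d[j,k]$, and then both sides are 0. So $V_v$ is a four-point Van der Veen matrix.

List $K_{1n}$ first. Then, for $t=1,\dots,m-1$ and $v=n+1-2t$, list $V_v$, $K_{tv}$ and $K_{t+1,v}$. Minimize these matrices lexicographically. At each step, every edge that could count toward $\gamma$, or toward the positive part of $V_v$, has an end whose two tour edges are already fixed. The steps therefore force $\{1,n\}$, and then $\{v-1,v+1\}$, $\{t,v\}$ and $\{t+1,v\}$ for each $t$. These edges determine $\varphi$ up to direction.

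Give the listed matrices positive integer weights that decrease fast enough to enforce the lexicographic order. Take $d_1$ to be the weighted sum of the matrices $K$, and $d_2$ that of the matrices $V$.

We next optimize over tours of bounded width. The dynamic program follows the usual scheme for branch decompositions (Cook and Seymour 2003), applied to all interval trees at once. The rounding is also standard (Papadimitriou and Yannakakis 2000).

**Theorem 2** *Let $p$ be fixed, and let $d_1,\dots,d_p\in\mathbf D_g$ have entries in $\{0,\dots,U\}$.*

*(a) The set $Y_{\rm ND}$, with a tour for each point, can be found with $n^{O(g)}(nU+1)^{2(p-1)}$ arithmetic operations.*

*(b) For fixed $g$ and $0<\varepsilon\le1$, one can find a set of tours such that every tour is matched within a factor $1+\varepsilon$ in all objectives by one of them. The time is polynomial in $n$, $\log(U+1)$ and $1/\varepsilon$.*

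*Proof* Put $w=\min\{n,16g+12\}$. A *path system* on an interval $J$ is a set of node-disjoint directed paths whose nodes are exactly those of $J$. Its *signature* is the set of pairs (first node, last node) of its paths. A *state* is a pair $(J,\Pi)$, where $J\ne[1,n]$ and $\Pi$ is a signature with at most $w$ pairs. One further state, the final state, represents tours. Each state holds a table of length vectors. The state of a single node holds the zero vector.

A *move* consists of states $(J_1,\Pi_1)$ and $(J_2,\Pi_2)$ on adjacent intervals, together with a set $M$ of arcs. Each arc of $M$ goes from a last node in one interval to a first node in the other, and no two have the same tail or the same head.

The triple $(\Pi_1,\Pi_2,M)$ determines whether adding $M$ to two corresponding path systems gives a path system or a tour. In the first case it also determines the new signature. We retain the moves that lead to a state. There are $n^{O(w)}$ of them.

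Process the states by increasing interval size. For each move, and each pair $y^1,y^2$ of vectors in its two tables, offer the vector
$$y^1+y^2+\sum_{(i,j)\in M}\big(d_1[i,j],\dots,d_p[i,j]\big)$$
to the resulting state.

For (a), keep only the smallest last coordinate for each value of the first $p-1$ coordinates. A table then has at most $(nU+1)^{p-1}$ vectors. Every vector in the final table is the point of a tour, which can be recovered by backtracking.

Conversely, let $\rho$ have width at most $w$. By induction over its interval tree, each of its path systems is matched or improved in all coordinates by a stored vector with the same signature. Hence the point of $\rho$ is matched or improved in the final table. By Theorem 1, the nondominated vectors of that table form $Y_{\rm ND}$. Each move, as well as the final pairwise comparison, takes time quadratic in the table size.

For (b), put $\theta=1+\varepsilon/(2n)$. Divide each axis into $\{0\}$ and the intervals $[\theta^t,\theta^{t+1})$ for $t\ge0$. After all offers to a state have been made, keep one vector in each cell. The tables now have polynomial size. The same induction loses a factor of at most $\theta^{|J|-1}$ on an interval $J$, and $\theta^n\le e^{\varepsilon/2}\le1+\varepsilon$. □

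**Corollary 2** *For fixed $g$, the single-objective TSP on $\mathbf D_g$ is polynomially solvable. In particular, this holds for every nonnegative combination of the matrices listed in Corollary 1.*

*Proof* Add a constant to make the entries nonnegative, and apply Theorem 2(a) with $p=1$. The second claim holds because $\mathbf D_2$ is a convex cone. □

## 4 The biobjective TSP

Two objectives suffice to show the limits of these results. We first ask whether the assumption on the matrices can be weakened.

An *A-trail* of a plane Eulerian graph is a closed Eulerian trail in which successive edges are always neighbors in the cyclic order around their common vertex. Deciding whether a simple connected plane Eulerian graph has an A-trail is *NP*-complete (Bent and Manber 1987; Andersen and Fleischner 1995).

**Theorem 3** *Fix $r\ge2$. Given a Kalmanson matrix $d_1$, a symmetric matrix $d_2$ satisfying (1) and (2) at all separations divisible by $r$, and bounds $B_1,B_2$, it is strongly NP-complete to decide whether some tour has $d_1(\varphi)\le B_1$ and $d_2(\varphi)\le B_2$. For $r=2$, this remains true when $d_2$ is a Van der Veen matrix.*

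*Proof* Membership in *NP* is clear. Take a simple connected plane Eulerian graph with $m$ edges. Draw a small disc around each vertex. Connect these discs by thin disjoint bands that run beside the edges of a spanning tree and do not meet the graph outside the discs. The union is a topological disc whose boundary meets each edge exactly twice, once near each end. Number these points $1,\dots,2m$ along the boundary.

Let $H_1$ consist of the pairs of points that are neighbors around a vertex, and let $H_2$ consist of the pairs that lie on one edge. The pairs of $H_1$ can be joined without crossings inside the disc, and those of $H_2$ outside it. Hence neither set contains *interlacing* pairs $\{s,t\},\{s',t'\}$ with $s<s'<t<t'$. An A-trail exists if and only if some perfect matching contained in $H_1$ forms a single cycle with $H_2$.

Put $n=2mr$. Replace point $s$ by the block of nodes from $x_s=r(s-1)+1$ to $y_s=rs$, and let
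$$H=\big\{\{x_s,x_t\}:\{s,t\}\in H_1\big\}\cup\big\{\{y_s,y_t\}:\{s,t\}\in H_2\big\}.$$
Let $d_1$ be $-1$ on pairs of consecutive nodes in the same block, and 0 elsewhere. It is a Kalmanson matrix, since all entries are nonpositive and $d_1[i,k]+d_1[j,l]=0$ for $i<j<k<l$.

For $h=\{a,b\}\in H$ with $a<b$, put
$$S_h=\{v:a<v<b,\ v\equiv a \pmod r\},\qquad T_h=S_h\cup h.$$
Define
$$d_2[i,j]=-\sum_{h\in H}\big(\mathbf 1(i,j\in S_h)+\mathbf 1(i,j\in T_h)\big).$$
This matrix is nonpositive. It vanishes between different residue classes modulo $r$ and is anti-Robinson within each class. If $r$ divides $k-j$, then $d_2[i,j]\le d_2[i,k]$ and $d_2[k,l]\le d_2[j,l]$, so (1) and (2) hold.

For $r=2$, consider (3) with $k=j+1$, so that $d_2[j,k]=0$. If $l-i$ is odd, the right side is 0 and the inequality holds. If $l-i$ is even, exactly one of $j-i$ and $l-k$ is even. The corresponding term on the left is at most $d_2[i,l]$, and the other term is 0. Thus $d_2$ is a Van der Veen matrix.

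Set $B_1=-2m(r-1)$ and $B_2=-2m-\sum_h|S_h|$. A tour has $d_1(\varphi)\le B_1$ exactly when it uses all consecutive pairs in every block. These edges have zero length in $d_2$. The remaining $2m$ edges form a perfect matching $M$ of the nodes $x_s,y_s$.

Let $n_h$ be the number of nodes of $S_h$ whose partner in $M$ lies in $T_h$. Then
$$d_2(\varphi)=-\sum_{h\in H}n_h-|M\cap H|\ \ge\ B_2.$$
Equality requires $M\subseteq H$. Conversely, if $M\subseteq H$, the absence of interlacing pairs gives $n_h=|S_h|$ for all $h$, and equality holds.

The tours meeting both bounds are therefore those made of the blocks and a perfect matching contained in $H$. Such a tour exists if and only if the graph has an A-trail. All numbers in the construction are polynomially bounded. □

This gives a complete classification of the conditions obtained by prescribing separations.

**Corollary 3** *Fix a nonempty set $G$ of positive integers, and consider the matrices that satisfy (1) and (2) at all separations in $G$. If $\gcd G=1$, then $Y_{\rm ND}$ can be found in pseudo-polynomial time for every fixed $p$. If $\gcd G>1$, the TSP is strongly NP-hard even for one symmetric matrix.*

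*Proof* If $\gcd G=1$, every sufficiently large integer is a sum of elements of $G$. By Lemma 1(a), the matrices lie in some fixed $\mathbf D_g$, and Theorem 2 applies.

Otherwise, use the construction of Theorem 3 with $r=\gcd G$. The matrix $(2n|H|+1)d_1+d_2$ satisfies the required inequalities. Since $-2n|H|\le d_2(\varphi)\le0$, a shortest tour for this matrix minimizes first $d_1$ and then $d_2$. It therefore meets both bounds if any tour does. □

We now turn to the complexity of listing $Y_{\rm ND}$, which is hard already within a single class. We hide a hard instance behind two points, an idea that Bökler et al. (2017) use for multiobjective shortest paths.

**Theorem 4** *Finding $Y_{\rm ND}$ for two symmetric Demidenko matrices is NP-hard, even when $|Y_{\rm ND}|\le3$. Hence no algorithm for this problem is polynomial in the input and output sizes unless $P=NP$.*

*Proof* For two such matrices, every nondominated point is attained by a pyramidal tour (Özpeynirci and Köksalan 2010, Corollary 1). We reduce from Partition, with positive integers $a_1,\dots,a_N$ of sum $2T$. Put $n=N+5$.

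For a pyramidal tour and $0\le t\le N+1$, let $z_t=1$ if nodes $t+2$ and $t+3$ lie on the same monotone part of the tour, and let $z_t=0$ otherwise. Every binary vector $z$ occurs.

For $s\le t$, put $S=\{s+2,\dots,t+3\}$ and consider two anti-Robinson matrices.

- The first is 1 on the pairs with one node below $S$ and the other above $S$, and 0 elsewhere. It gives the tour the length $z_s\cdots z_t$.
- The second is $-1$ on the pairs inside $S$, and 0 elsewhere. It gives the length $2-|S|-z_s\cdots z_t$.

Thus every integer combination of such products is, up to a known constant, the length function of a symmetric Demidenko matrix on pyramidal tours.

Write $\sigma=\sum_{t=1}^Na_tz_t$. Up to a known translation, we can construct in polynomial time two matrices whose pyramidal points are
$$(\sigma,\,2T-\sigma)+\big(z_0\cdots z_N-z_0\cdots z_{N+1}\big)(-2T,\,T+1)+z_1\cdots z_{N+1}\,(1-T,\,0).$$
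These points are $(0,T+1)$, $(T+1,0)$, and $(\sigma,2T-\sigma)$ for all subset sums $\sigma$. If $\sigma\ne T$, one of the first two points is at least as good as $(\sigma,2T-\sigma)$. So $Y_{\rm ND}$ consists of these two points, together with $(T,T)$ exactly when a partition exists. □

## 5 The bottleneck TSP

A bottleneck objective assigns the value $\max_i d[i,\varphi(i)]$ to a tour. Let $\mathbf D_g^{\max}$ be defined like $\mathbf D_g$, with the maximum in place of the sum on both sides of (1) and (2). The inequalities are again required at every separation of at least $g$. In this they differ from the bottleneck conditions examined by Özpeynirci and Köksalan (2010), which concern separation 1 only.

**Theorem 5** *Suppose each sum objective has its matrix in $\mathbf D_g$ and each bottleneck objective has its matrix in $\mathbf D_g^{\max}$. Then Theorems 1 and 2 remain valid. If $p$ and $g$ are fixed and at most one objective is a sum, $Y_{\rm ND}$ can be found in polynomial time.*

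*Proof* The exchanges in Lemma 2 and Theorem 1 do not increase the largest arc length in a matrix of $\mathbf D_g^{\max}$. The rest of the proof of Theorem 1 does not involve the matrices.

In the dynamic program, combine bottleneck coordinates by taking maxima. This operation is monotone and commutes with positive scaling, so both inductions remain valid. A bottleneck coordinate takes at most $n^2$ values. If the only sum objective is placed last, all tables therefore have polynomial size. □

## 6 Conclusions

We showed that tours of width $O(g)$ attain all nondominated points when the matrices lie in $\mathbf D_g$. For fixed $p$ and $g$, this gives a pseudo-polynomial algorithm and a fully polynomial approximation scheme. They cover mixtures of classes for which pyramidal tours fail. Unless $P=NP$, the exact algorithm cannot be extended to the mixture of Kalmanson and general Van der Veen matrices, and it cannot be made output-polynomial.

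The exponent of $n$ in our algorithm is large, so the pyramidal algorithm remains preferable when all matrices share a pyramidal class. That algorithm also handles the case in which all matrices are general Van der Veen matrices, which ours does not. We have not examined generalized distribution matrices. It would be interesting to find the least width that suffices for $\mathbf D_2$, and to decide whether the exponent must grow with $g$.

## References

Andersen, L.D., Fleischner, H.: The NP-completeness of finding A-trails in Eulerian graphs and of finding spanning trees in hypergraphs. Discrete Appl. Math. **59**, 203–214 (1995)

Bent, S.W., Manber, U.: On non-intersecting Eulerian circuits. Discrete Appl. Math. **18**, 87–94 (1987)

Bökler, F., Ehrgott, M., Morris, C., Mutzel, P.: Output-sensitive complexity of multiobjective combinatorial optimization. J. Multi-Criteria Decis. Anal. **24**, 25–36 (2017)

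Burkard, R.E., Deineko, V.G., Van Dal, R., Van der Veen, J.A.A., Woeginger, G.J.: Well-solvable special cases of the traveling salesman problem: a survey. SIAM Rev. **40**, 496–546 (1998)

Çela, E., Deineko, V.G., Woeginger, G.J.: Travelling salesman paths on Demidenko matrices. arXiv:2009.14746 (2020)

Cook, W., Seymour, P.: Tour merging via branch-decomposition. INFORMS J. Comput. **15**, 233–248 (2003)

Deineko, V.G., Klinz, B., Tiskin, A., Woeginger, G.J.: Four-point conditions for the TSP: the complete complexity classification. Discrete Optim. **14**, 147–159 (2014)

Enomoto, H., Oda, Y., Ota, K.: Pyramidal tours with step-backs and the asymmetric traveling salesman problem. Discrete Appl. Math. **87**, 57–65 (1998)

Gilmore, P.C., Lawler, E.L., Shmoys, D.B.: Well-solved special cases. In: Lawler, E.L., Lenstra, J.K., Rinnooy Kan, A.H.G., Shmoys, D.B. (eds.) The Traveling Salesman Problem, pp. 87–143. Wiley, Chichester (1985)

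Oda, Y.: An asymmetric analogue of van der Veen conditions and the traveling salesman problem. Discrete Appl. Math. **109**, 279–292 (2001)

Özpeynirci, Ö., Köksalan, M.: Pyramidal tours and multiple objectives. J. Glob. Optim. **48**, 569–582 (2010)

Papadimitriou, C.H., Yannakakis, M.: On the approximability of trade-offs and optimal access of web sources. In: Proceedings of the 41st IEEE Symposium on Foundations of Computer Science, pp. 86–92 (2000)

Van der Veen, J.A.A.: A new class of pyramidally solvable symmetric traveling salesman problems. SIAM J. Discrete Math. **7**, 585–592 (1994)
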